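# Reliable Landmark Recognition From Logarithmically Many Pixels

Claude

*Autonomous unpublished manuscript*

*A visual landmark should be recognizable quickly, from near and far, at an angle, and when most of it is hidden. We construct a planar grey-level pattern that provably meets these demands together. The setting is an $n\times n$ picture with area-averaging pixels, a perspective view of bounded distortion, and unknown uniform gain and bias. Suppose that some $\varepsilon n^2$ pixels show the landmark up to small noise, and that an adversary has set all the others in advance. For fixed $\varepsilon,\gamma>0$ and all large $n$, a randomized algorithm reads $O(\log n)$ pixels and performs $O(\log^{1+\gamma}n)$ real operations. With probability $0.99$ it returns at most $4/\varepsilon$ candidates, one of which gives the landmark's label to within $O(1/n)$ and its corners to within $O(1)$ pixels. One pattern serves all $n$. Up to a constant factor, the noise it tolerates in successive octaves of distance can be any prescribed sequence whose squares sum to at most 1. We prove that square summability is necessary for any bounded pattern that is to be located this accurately despite outliers. The results are asymptotic, and the constants are far too large for practice.*

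## 1 Introduction

Briggs, Scharstein, and Abbott [5] proposed a self-similar landmark that can be found in real time, at varying distances and angles, and under partial occlusion. They left open how far these goals can be pursued simultaneously. Their detector does work proportional to the number of pixels, and their analysis covers affine views. It also needs the narrow strip where the stripes accumulate, and it takes the identity from a separate barcode.

This paper makes two contributions: (1) a landmark that can be identified and located under perspective from any constant fraction of the pixels, in nearly logarithmic time; (2) a characterization, up to constant factors, of the noise that a single pattern can tolerate across viewing distances.

### 1.1 Recognition from few pixels

We treat recognition as list decoding. The message consists of four corner positions and a label, and the codeword is the picture. An adversary keeps any $\varepsilon n^2$ pixels of the landmark, perturbs them slightly, and overwrites everything else. The surviving pixels need not contain an edge, a corner, or a connected patch.

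Theorem 2 shows that $O(\log n)$ pixel reads recover the message, as one of at most $4/\varepsilon$ candidates. It assumes a flat landmark, bounded perspective distortion, pixels that average over their area, and a picture fixed before the algorithm makes its random choices. Lists of order $1/\varepsilon$ are unavoidable, since the adversary can interleave that many landmarks.

### 1.2 Recognition at every distance

Halving the distance to a landmark doubles its apparent size $n$. Call the range $2^j\le n<2^{j+1}$ the $j$-th *octave*. To be located to within a few pixels in every octave, despite outliers, a pattern needs contrast at every scale. Its intensities are bounded, so the scales compete.

Theorems 2 and 3 show that noise levels $\sigma_j$ can be tolerated in all large octaves if $\sum\sigma_j^2$ is below one constant, and cannot be if it exceeds another. The constants depend on the required robustness and accuracy. In particular, at a fixed noise level $\sigma$ the best pattern works over $\Theta(\sigma^{-2})$ octaves.

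### 1.3 Related work

Square markers such as AprilTag [15] and ArUco [9] protect their labels with error-correcting codes, but they are found by processing the whole image. Fourier tags [19] degrade gradually with distance. Fractal markers [17], recursive ArUco markers [14], and BlobBoards [16] use several scales to extend range and resist occlusion. The evidence for these detectors is experimental.

Provable results are known for related problems. Robust positioning patterns [3, 8] recover an integer translation from a window with adversarial errors. Andoni *et al.* [2] find the shift of a random code in time that is sublinear but polynomial in its length. Fast-Match [12] handles affine maps of smooth templates. OATM [11] tolerates occlusion and reduces the search to about the square root of the number of transformations, which is still polynomial in $n$ at pixel accuracy. We know of no earlier pattern with a polylogarithmic-time guarantee under perspective.

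Several of our ingredients are borrowed:

- The logarithmic phase and the comparison of pixel pairs come from [5].
- The search in Section 3.1 adapts the algorithms of Goldreich and Levin [10], Kushilevitz and Mansour [13], and Akavia, Goldwasser, and Safra [1] to nonlinear phases. Related searches for chirps appear in [4, 7].
- The bounded product in Section 2.3 is that of Salem and Zygmund [18].
- Theorem 3(a) is a Littlewood–Paley argument.

What is new is the projectively rigid pattern, the reduction from sparse agreement to correlation, and the resulting theorems.

### 1.4 Outline of the paper

Section 2 defines the camera model and the pattern. Section 3 presents the algorithm and the main theorem. Section 4 gives lower bounds for arbitrary patterns. The proofs are in the appendices.

## 2 A landmark pattern for perspective views

### 2.1 Views and pictures

The *frame* $X=[0,1]^2$ is divided into $n\times n$ square pixels, each named by its center. A *picture* $I$ assigns a real number to each pixel. A *pattern* is a measurable function $F:U\to[-1,1]$, where $U=[-1,1]^2$.

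Fix $\kappa\ge8$. A *view* $q$ is a list of four points of $X$ such that any three cyclically consecutive points span a triangle of signed area at least $1/\kappa$. The points are the corners of a convex quadrilateral $Q$. They determine a homography $G_q:Q\to U$ that takes them to the corners of $U$ in a fixed counterclockwise order. The *ideal value* $I_q(x)$ of a pixel $x$ contained in $Q$ is the mean of $F\circ G_q$ over that pixel.

A view *explains* a set of pixels *to within* $\delta$ if they all lie in $Q$ and there are a gain $g\in[1/\kappa,1]$ and a bias $o\in\mathbb R$ such that, on the whole set,

$$|I(x)-gI_q(x)-o|\le\delta .$$

Nothing is assumed about the other pixels. If the landmark is small in the camera image, the frame is one of a family of overlapping tiles, and our costs are per tile.

### 2.2 The phase

The pattern of [5] is a periodic function of the logarithm of the distance to one line. We use four lines. Given a *label* $s\in[0,1]^2$, put

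$$(\mu_1,\mu_2,\mu_3,\mu_4)=(1,\,-3-s_1,\,-6-s_2,\,8+s_1+s_2),$$

$$\Phi_s(u,v)=\mu_1\log(2+u)+\mu_2\log(2-u)+\mu_3\log(2+v)+\mu_4\log(2-v).$$

We need only the properties

$$\textstyle\sum_k\mu_k=0,\qquad 1=\mu_1<|\mu_2|<|\mu_3|<|\mu_4|,\qquad \partial_u\Phi_s\ge\frac13 . \tag{1}$$

A *hypothesis* is a pair $\theta=(q,s)\in\mathbb R^{10}$. The hypotheses form a compact set $\Theta$, and $|\theta-\theta'|$ denotes the maximum norm. The algorithm works in a larger compact set $\Theta'$, with corners in $[-1,2]^2$, areas at least $1/(2\kappa)$, and $s\in[-\frac14,\frac54]^2$. Properties (1) still hold there.

Write $G_q=(G_1/G_3,\,G_2/G_3)$, where the $G_k$ are affine and $G_3=1$ at the mean of the corners. Put $\lambda_{1,2}=2G_3\pm G_1$ and $\lambda_{3,4}=2G_3\pm G_2$. Because the $\mu_k$ sum to zero, the denominator $G_3$ cancels, and the phase seen by the camera is

$$\varphi_\theta=\Phi_s\circ G_q=\sum_{k=1}^4\mu_k\log\lambda_k . \tag{2}$$

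Thus perspective moves the four lines and preserves the four coefficients. The lines carry the view, and the coefficients carry the label.

### 2.3 The profile

The landmark with label $s$ is $F=w\circ\Phi_s$, for a $2\pi$-periodic *profile* $w$. We write $I_\theta$ for its ideal values.

Let $\sigma_0,\sigma_1,\ldots$ be positive, with $\sum\sigma_j^2\le1$. Appendix B fixes powers of two $A,\Lambda\ge8$ and a small $\alpha\le1/6$. Let $\bar a_l$ be the largest $\sigma_j$ with $A\Lambda^l\le2^j<A\Lambda^{l+1}$, and set $a_l=\alpha\sum_{k\ge0}2^{-|l-k|}\bar a_k$. Then

$$a_l\ge\alpha\bar a_l,\qquad a_l/2\le a_{l+1}\le2a_l,\qquad \textstyle\sum a_l^2\le9\alpha^2 . \tag{3}$$

The sum $\sum a_l\cos\Lambda^lt$ may be unbounded, so we give each term an envelope:

$$\Pi_l(t)=\prod_{k<l}\bigl(1+2ia_k\cos\Lambda^kt\bigr),\qquad E_l=\operatorname{Re}\Pi_l,$$

$$w_l(t)=a_lE_l(t)\cos\Lambda^lt,\qquad w=\sum_{l\ge0}w_l .$$

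We have $|\Pi_l|\le e^{18\alpha^2}\le2$ and $\sum_{k<l}w_k=\frac12\operatorname{Im}\Pi_l$. The $w_l$ have disjoint spectra, so the series converges in $L^2$, and $|w|\le1$.

## 3 The landmark recognition algorithm

We count arithmetic, comparisons, rounding, logarithms, sines, and uniform random numbers as unit-cost real operations. The coefficients $a_l$ are given in a table. Logarithms in complexity bounds and octave indices are to base 2. Fix $\gamma\in(0,1)$.

### 3.1 Finding correlated phases

Suppose first that we can evaluate a measurable function $f:X\to[-1,1]$. We seek every $\theta$ for which $f$ correlates with $T_\theta=1_Q\,e^{iK\varphi_\theta}$, where $K$ is large. Exhaustive search would try about $K^{10}$ hypotheses.

Divide $X$ into square windows $W$ of side $r$, where $1/r$ is an integer. Let $c_W(\theta)$ be the mean of $f\overline{T_\theta}$ on $W$. The *score* $S_r(\theta)$ is the mean of $|c_W(\theta)|^2$ over all windows. Equivalently,

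$$S_r(\theta)=\mathbb E\bigl[f(x)f(y)\operatorname{Re}\bigl(\overline{T_\theta(x)}\,T_\theta(y)\bigr)\bigr], \tag{4}$$

where $x,y$ are independent uniform points of one random window. The score is insensitive to changes in $\theta$ much smaller than $1/(Kr)$. We can therefore start with tiny windows and a coarse grid of hypotheses, and refine the grid as the windows grow.

Given $\eta\in(0,1)$, let $\Delta_0$ be a small constant times $\eta^2$, and put

$$R=\lceil(\log K)^{\gamma/10}\rceil,\qquad R_k=\min(R^k,K),\qquad r_k=1/\lceil K/R_k\rceil,\qquad \Delta_k=\Delta_0/R_k .$$

The grid of level $k$ is $\Theta'\cap\Delta_k\mathbb Z^{10}$. For $k=0,\ldots,\lceil\log_RK\rceil$, the search does the following.

1. If $k=0$, take the whole grid as candidates. Otherwise take the grid points within $\Delta_{k-1}$ of a survivor of level $k-1$.
2. Estimate $S_{r_k}$ for all candidates from one common sample of pairs, using (4).
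3. Keep the candidates whose estimate is at least $\eta^2/2$.

It returns the survivors of the last level.

**Theorem 1** *Let $K\ge4$. There is a bound $C_\eta$, polynomial in $1/\eta$ for fixed $\kappa$ and $\gamma$, such that the search evaluates $f$ at no more than $C_\eta\log K$ points, performs at most $C_\eta(\log K)^{1+\gamma}$ operations, and returns at most $C_\eta$ hypotheses. With probability at least $1-\eta$, every $\theta\in\Theta$ with $|\int_X f\overline{T_\theta}|\ge\eta$ is within $\eta/K$ of one of them.*

### 3.2 From agreement to correlation

Theorem 1 cannot be applied to the picture itself. Each scale of the pattern has low contrast, so a few overwritten pixels can cancel its correlation. We use a nonlinear function of the picture instead.

Define $l_0$ by $A\Lambda^{l_0}\le n<A\Lambda^{l_0+1}$, and put

$$K=\Lambda^{l_0},\qquad a=a_{l_0},\qquad \delta_n=\tau a .$$

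The constants $\tau,\rho,\zeta,\eta,M,C_0$ in this section are fixed in Appendix B. We use three finite collections:

- *Blocks* are squares of $\lfloor\rho n\rfloor\times\lfloor\rho n\rfloor$ pixels that tile the frame, apart from two leftover strips.
- *Shifts* are vectors along an axis whose length is a positive multiple of $1/n$ and at most $1/K$.
- *Bins* are $\lceil14/\tau\rceil$ disjoint intervals of length at most $\tau$ that partition $[-7,7]$.

The size of each collection is bounded independently of $n$. For a block $B$, shift $h$, and bin $J$, let

$$\mathcal S(B,h,J)=\{x:\ x\in B,\ x+h\in B,\ (I(x+h)-I(x))/a\in J\}.$$

Subtracting nearby pixels removes the coarse scales, and averaging within a pixel removes the very fine ones. If both pixels are intact, the bin therefore confines $K\varphi_\theta(x)$ to a small part of the circle. For some bin the intact pairs make up a larger share than that part of the circle. The phases in $\mathcal S$ are then unevenly distributed, whatever the adversary does, and some bounded harmonic detects this.

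### 3.3 Finding and grouping matches

Let $\tilde I_\theta(x)$ be the average of $\sum_{l\le l_0+1}w_l(\varphi_\theta)$ over a regular grid of constantly many points in pixel $x$. The full algorithm has three steps.

1. For every $B,h,J$, let $f$ be the indicator of the central squares of side $\zeta/n$ of the pixels in $\mathcal S(B,h,J)$. For each $m=1,\ldots,M$, run the search on $f$ with frequency $mK$.
2. Draw a fresh uniform sample of constantly many pixels. Keep a candidate $\theta$ if, for some gain and bias, at least a fraction $3\varepsilon/4$ of the sample lies in $Q$ and satisfies $|I-g\tilde I_\theta-o|\le2\delta_n$.
3. Output a maximal set of kept candidates that are pairwise more than $C_0/n$ apart.

**Theorem 2** *Fix $\kappa\ge8$ and $\varepsilon,\gamma\in(0,1)$. There are constants $c_*,C_*>0$, with $1/c_*$ and $C_*$ polynomial in $1/\varepsilon$ for fixed $\kappa$ and $\gamma$, such that the following holds. For every positive sequence with $\sum\sigma_j^2\le1$, the construction above has $\delta_n\ge c_*\sigma_{\lfloor\log n\rfloor}$, and for every $n\ge C_*$ and every picture fixed in advance:*

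*(a) Two hypotheses in $\Theta'$ that explain a common set of at least $\varepsilon^2n^2/16$ pixels to within $3\delta_n$ are within $C_*/n$ of each other.*

*(b) The algorithm reads at most $C_*\log n$ pixels and performs at most $C_*(\log n)^{1+\gamma}$ operations. With probability at least $0.99$:*

- *it outputs at most $4/\varepsilon$ hypotheses;*
- *each output explains at least $\varepsilon n^2/2$ pixels to within $3\delta_n$;*
- *every $\theta\in\Theta$ that explains at least $\varepsilon n^2$ pixels to within $\delta_n$ is within $C_*/n$ of an output.*

Part (a) shows that a landmark cannot by itself produce a distant false match. Labels on a grid of spacing $3C_*/n$ are recovered exactly, so $\Omega(n^2)$ identities can be told apart. They are read from the same pixels as the view.

## 4 Limits for arbitrary patterns

Call a view *frontal* if it shows $U$ upright as an axis-parallel square of side $1/2$.

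**Theorem 3** *Let $F$ be any pattern, and let $M,D\ge1$ be integers.*

*(a) Let $\mathcal J$ be a set of integers $j$ with $2^j\ge100MD$, and let $\sigma_j>0$ for $j\in\mathcal J$. Suppose that for every $j\in\mathcal J$ and every picture with $n=2^j$, the frontal views that explain 95% of their pixels to within $\sigma_j$ can be covered by $M$ balls of radius $D/n$. Then*

$$\sum_{j\in\mathcal J}\sigma_j^2\le2400M^2D^2 .$$

*(b) Let $0<\sigma\le1$. Suppose an algorithm reads at most $N$ pixels and outputs at most $M$ views. Suppose that whenever a frontal view explains all its pixels to within $\sigma$, some output is within $D/n$ of it with probability at least $1/2$. Then*

$$N\ge\frac{\log\bigl(n^2/(72MD^2)\bigr)}{\log(4/\sigma)} .$$

For $\varepsilon\le1/5$, Theorem 2 provides the covering required in (a). Its condition on the noise is therefore optimal up to a factor depending on $\varepsilon$ and $\kappa$, even among algorithms with unlimited time. By (b), its number of reads is optimal up to a factor $O(\log(4/\delta_n))$.

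## 5 Conclusion

In our camera model, a single landmark can combine perspective views, adversarial occlusion of all but a constant fraction of the picture, and nearly logarithmic recognition time. What no bounded pattern can offer is pixel accuracy, under outliers and fixed noise, at all distances. Our pattern attains the best tradeoff between range and noise up to a constant factor.

We have not implemented the algorithm. A design with practical constants remains open, as do extensions to curved surfaces and unknown blur.

## Appendix A: Proof of Theorem 1

In Appendices A and B, the positive constants $c$ and $C$ depend only on $\kappa$ and may change from line to line. We write $\varphi,\varphi'$ for $\varphi_\theta,\varphi_{\theta'}$, and $Q,Q'$ for their quadrilaterals.

The coefficients in (2) are smooth functions of $\theta$ on a neighborhood of the compact set $\Theta'$. Together with (1), this gives

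$$c\le\lambda_k\le C,\qquad c\le|\nabla\varphi|\le C,\qquad |\nabla^2\varphi|\le C\qquad\text{on }Q .$$

Also, $|\varphi-\varphi'|$ and $|\nabla\varphi-\nabla\varphi'|$ on $Q\cap Q'$, and the area of $Q\triangle Q'$, are all at most $C|\theta-\theta'|$.

**Lemma 1** *Let $\theta,\theta'\in\Theta'$ and $\psi=m\varphi+m'\varphi'+\omega\cdot x$. Assume that $1\le\max(|m|,|m'|)\le M$, and that $\omega=0$ or $|\omega|\ge1$. Put $D=\prod_k\lambda_k\lambda'_k$. Then $N=D\nabla\psi$ is a pair of polynomials of degree at most 8, whose largest coefficient in absolute value satisfies $\|N\|\ge cM^{-8}|\theta-\theta'|$.*

**Proof:** The degree bound follows from $\nabla\varphi=\sum\mu_k\nabla\lambda_k/\lambda_k$. We use this formula on the whole plane.

*Case $|\omega|\ge1$.* Let $T=CM$, with $C$ large. By comparing areas, some point $x$ with $|x|\le T$ is at distance at least $T/100$ from the zero sets of all eight affine functions $\lambda$. There $|\nabla\lambda/\lambda|\le100/T$, so $|\nabla\psi(x)|\ge1/2$.

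Each $\lambda$ is at least $c$ at a point $x_0$ with $|x_0|\le3$, and

$$|\lambda(x_0)|\le|\lambda(x)|+(T+3)|\nabla\lambda|\le201|\lambda(x)| .$$

Hence $|N(x)|\ge c$, and so $\|N\|\ge cT^{-8}$. This suffices, since $\Theta'$ is bounded.

*Case $\omega=0$.* By scaling and symmetry, assume $|m|\le|m'|=1$. Let $L_k$ be the linear form on $\mathbb R^3$ with $L_k(x,1)=\lambda_k(x)$. These four forms are pairwise non-proportional. Up to scale, their only linear relation is $L_1+L_2=L_3+L_4$.

We use the following observation twice. Let $H$ be a sum of terms $\beta\log|L|+\dot L/L$ over finitely many pairwise non-proportional linear forms $L$, where each $\dot L$ is linear and $\sum\beta=0$. Suppose $H(x,1)$ has zero gradient. Since $H$ is homogeneous of degree zero with rational gradient, it is locally constant off the planes $L=0$. Approaching a generic point of such a plane shows first that $\dot L$ is a multiple of $L$, and then that $\beta=0$.

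First, suppose $N=0$. By the observation, the total coefficient of each plane in

$$\sum m\mu_k\log|L_k|+\sum m'\mu'_k\log|L'_k|$$

vanishes. So for some permutation $\pi$, the form $L'_k$ is proportional to $L_{\pi(k)}$, and $m'\mu'_k=-m\mu_{\pi(k)}$. By (1), $\pi$ is the identity, $m=-m'$, and $\mu=\mu'$. The linear relation forces the four factors of proportionality to be equal. Hence $G_q=G_{q'}$ and $\theta=\theta'$. By compactness, $\|N\|$ is bounded below whenever $|\theta-\theta'|$ is.

Second, let $e=\theta'-\theta$ be small, and put $u=m+m'$. Taylor's theorem gives

$$N=\mathcal L_\theta(u,m'e)+O\bigl(|e|(|u|+|e|)\bigr),\qquad \mathcal L_\theta(u,\dot\theta)=\Bigl(\prod\lambda_k^2\Bigr)\nabla(u\varphi+\dot\varphi),$$

where dots denote derivatives in the direction $\dot\theta$. We claim that the linear map $\mathcal L_\theta$ is injective.

If it vanishes at $(u,\dot\theta)$, the observation gives $\dot L_k=t_kL_k$ and $u\mu_k+\dot\mu_k=0$. Since $\mu_1\equiv1$, we get $u=0$ and $\dot s=0$. The linear relation makes all $t_k$ equal, so $G_q$ does not change to first order. The images of the four corners under $G_q$ are constant, so $\dot q=0$. This proves the claim.

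By compactness, $\|\mathcal L_\theta(u,m'e)\|\ge c(|u|+|e|)$. This dominates the error term for small $e$. □

We use two classical inequalities.

- *Remez* [6]: if $p$ is a polynomial of degree at most 8 and $Z\subseteq X$ has positive area $|Z|$, then $\sup_X|p|\le(8/|Z|)^8\sup_Z|p|$.
- *Van der Corput* [20]: if $y'$ is monotone and $|y'|\ge\beta$ on an interval, then $|\int e^{iy}|\le4/\beta$ over that interval.

**Lemma 2** *Under the assumptions of Lemma 1, let $\theta\ne\theta'$ and let $Y\subseteq X\cap Q\cap Q'$ be convex. For windows of side $r$,*

$$\sum_W\Bigl|\int_{W\cap Y}e^{iK\psi}\Bigr|\le C\bigl(KrM^{-8}|\theta-\theta'|\bigr)^{-1/9}.$$

**Proof:** Put $d=M^{-8}|\theta-\theta'|$. One component of $N$, say $D\,\partial_1\psi$, has norm at least $cd$. For $\xi>0$, let $Z$ be the subset of $Y$ where $|\partial_1\psi|<\xi d$. Since $D\le C$ on $Y$, the Remez inequality gives $|Z|\le C\xi^{1/8}$.

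On each horizontal line, $\partial_1\psi$ is a rational function of bounded degree. So the line meets $(W\cap Y)\setminus Z$ in $O(1)$ intervals on which $\partial_1\psi$ is monotone. Each contributes at most $4/(K\xi d)$. Integrating over the lines and summing over the $r^{-2}$ windows bounds the left side by

$$C\xi^{1/8}+C/(Kr\xi d).$$

Take $\xi=(Krd)^{-8/9}$. □

**Lemma 3** *The scores have the following properties.*

1. $S_r(\theta)\ge|\int_Xf\overline{T_\theta}|^2$.
2. $|S_r(\theta)-S_r(\theta')|\le C(1+Kr)|\theta-\theta'|$.
3. *The set $\{\theta\in\Theta':S_r(\theta)\ge\eta^2/4\}$ is covered by $\lceil8/\eta^2\rceil$ balls of radius $C\eta^{-36}/(Kr)$.*

**Proof:** Part 1 is Jensen's inequality.

For part 2, note that $K(\varphi-\varphi')$ is within $CKr|\theta-\theta'|$ of a constant on the convex set $W\cap Q\cap Q'$. Therefore

$$\bigl||c_W(\theta)|-|c_W(\theta')|\bigr|\le CKr|\theta-\theta'|+r^{-2}|W\cap(Q\triangle Q')| .$$

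Now average over $W$ and use $|c_W|\le1$.

For part 3, suppose that $\theta_1,\ldots,\theta_p$ lie in the set and are pairwise at least $d$ apart, where $p=\lceil8/\eta^2\rceil$. Use the normalized inner product on $W$. The sum $\sum_k|c_W(\theta_k)|^2$ is at most the largest eigenvalue of the Gram matrix of the $T_{\theta_k}$. It is therefore at most

$$1+\sum_{k\ne k'}|\langle T_{\theta_k},T_{\theta_{k'}}\rangle_W| .$$

Averaging over $W$ and applying Lemma 2 gives $2\le1+Cp^2(Krd)^{-1/9}$. Hence $d\le C\eta^{-36}/(Kr)$. A maximal subset with larger separation has fewer than $p$ points and supplies the centers. □

**Proof of Theorem 1:** At every level,

$$\Delta_0/2\le Kr_k\Delta_k\le\Delta_0,\qquad \Delta_k\le\Delta_0 .$$

Call a grid point *plausible* if its score is at least $\eta^2/4$. By Lemma 3(3), the number of plausible points at each level is polynomial in $1/\eta$, and so is the size of the level-0 grid. The search is stopped, with empty output, if its survivors ever exceed this bound.

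Consider the level-0 grid, together with all grid points of level $k\ge1$ within $\Delta_{k-1}$ of a plausible point of level $k-1$. This set is not random. It has $\mathrm{poly}(1/\eta)R^{10}$ points per level.

Since $\log\log K\le(10/\gamma)\log R$, Hoeffding's inequality shows that $\mathrm{poly}(1/\eta)\log R$ pairs per level estimate all their scores with error below $\eta^2/4$, with probability at least $1-\eta$. On this event, induction on $k$ shows that only these points are tested and only plausible points survive.

Let $\theta\in\Theta$ have correlation at least $\eta$, and let $\theta_k$ be a nearest point of $\Delta_k\mathbb Z^{10}$. For $\Delta_0=c\eta^2$ we have $\theta_k\in\Theta'$, and Lemma 3(1,2) gives $S_{r_k}(\theta_k)\ge3\eta^2/4$. Also $|\theta_k-\theta_{k-1}|\le\Delta_{k-1}$. So every $\theta_k$ survives, and the last is within $\eta/K$ of $\theta$.

There are $O(\log K/\log R)$ levels. This gives $\mathrm{poly}(1/\eta)\log K$ evaluations and $\mathrm{poly}(1/\eta)R^{10}\log K$ operations. □

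## Appendix B: Proof of Theorem 2

Put $\varepsilon_0=\varepsilon^2/32$ and $\nu=\varepsilon_0^2/128$. Choose, in this order,

$$A\ge C/\varepsilon_0,\qquad \tau=c\,\varepsilon_0\nu^2,\qquad \alpha=c\tau,\qquad \Lambda\ge CA/\tau,\qquad \rho=c\tau/\Lambda .$$

Each $c$ is sufficiently small and each $C$ sufficiently large, and $A,\Lambda$ are the least admissible powers of two. We call a quantity *polynomial* if it is bounded by a polynomial in $1/\varepsilon$. We assume that $n$ exceeds a suitable polynomial.

By (3), $\delta_n\ge\tau\alpha\,\sigma_{\lfloor\log n\rfloor}$, so we can take $c_*=\tau\alpha$.

### B.1 Differences of nearby pixels

The envelope $E_l$ has degree at most $2\Lambda^{l-1}$. Bernstein's inequality [22] says that differentiation multiplies the maximum of a trigonometric polynomial by at most its degree. Hence

$$|E_l^{(k)}|\le2(2\Lambda^{l-1})^k,\qquad |w_l'|\le3a_l\Lambda^l .$$

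The function

$$V_l(t)=a_l\sum_{k\ge0}\Lambda^{-l(k+1)}E_l^{(k)}(t)\sin(\Lambda^lt+k\pi/2)$$

is a primitive of $w_l$, and $|V_l|\le3a_l\Lambda^{-l}$.

On any pixel inside $Q$, one partial derivative of $\varphi$ is at least $c$ in absolute value throughout. Integration by parts in that direction bounds the pixel mean of $w_l(\varphi)$ by $Ca_ln\Lambda^{-l}$. Summing, and using (3), we get

$$\Bigl|\text{pixel mean of }\sum_{l\ge l_0+2}w_l(\varphi)\Bigr|\le CaA/\Lambda\le\delta_n/4 . \tag{5}$$

Call a pixel inside $Q$ *regular* for $\theta$ if $|E_{l_0}(\varphi)-1|\le\alpha$ at some point of it. The envelope has mean 1 and is at most $1+C\alpha^2$. So the mean of $|E_{l_0}-1|$ is at most $C\alpha^2$.

By (1), the distribution of $\varphi$ modulo $2\pi$ on $Q$ has bounded density. Markov's inequality now shows that at most $C\alpha n^2\le\varepsilon_0n^2/2$ pixels inside $Q$ are irregular.

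**Lemma 4** *Let $B\subseteq Q$ be a block, $p$ the gradient of $\varphi$ at its center, and $h$ a shift. There is a function*

$$P(t)=\beta\cos(t+t_0)+P_1(t),$$

*where $P_1$ has period $2\pi/\Lambda$ and $\beta\ge|\sin(Kp\cdot h/2)|$, such that $|P|\le6$ and $|P'|\le6\Lambda$. For every regular $x$ with $x,x+h\in B$,*

$$|I_\theta(x+h)-I_\theta(x)-aP(K\varphi(x))|\le\tau a .$$

**Proof:** The sum $\sum_{l<l_0}w_l$ has derivative at most $8aK/\Lambda$, so it contributes $O(a/\Lambda)$ to the difference. By (5), the terms with $l\ge l_0+2$ contribute $O(aA/\Lambda)$.

On both pixels, $E_{l_0}(\varphi)=1+O(\alpha+1/\Lambda)$. Moreover $|E_{l_0+1}-E_{l_0}|\le4a\le12\alpha$. So the two remaining terms sum to $\Gamma(K\varphi)+O(a(\alpha+1/\Lambda))$, where

$$\Gamma(t)=a\cos t+a_{l_0+1}\cos\Lambda t,\qquad |\Gamma|\le3a,\qquad |\Gamma'|\le3a\Lambda .$$

Let $y$ be uniform in the pixel-sized square centered at 0. On $B$ we have $\nabla\varphi=p+O(\rho)$. Hence

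$$K\varphi(x+h+y)=K\varphi(x)+Kp\cdot(h+y)+O(\rho),$$

and likewise without $h$. Define

$$aP(t)=\mathbb E_y\bigl[\Gamma(t+Kp\cdot(h+y))-\Gamma(t+Kp\cdot y)\bigr].$$

The total error is $O(a(\alpha+A/\Lambda+\Lambda\rho))$, which is at most $\tau a$.

The first harmonic of $P$ has amplitude $\beta=|e^{iKp\cdot h}-1|\,|\mathbb E_ye^{iKp\cdot y}|$. The second factor is at least $1/2$, because $|Kp\cdot y|\le C/A$. □

### B.2 Intact pairs confine the phase

**Lemma 5** *Let $Y\subseteq X\cap Q$ be convex, and let $\mathcal G$ be a set of at least $\varepsilon_0n^2$ pixels inside $Y$. There are a block $B\subseteq Y$ with $|B|$ pixels and a shift $h$ such that:*

1. *the set $\mathcal H=\{x:\ x,x+h\in\mathcal G\cap B\}$ has at least $\nu|B|$ pixels;*
2. *for the function $P$ of Lemma 4, every gain $g$, and every real $z$, the inequality $|gP(t)-z|\le15\tau$ holds on at most a fraction $\nu/2$ of the circle.*

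**Proof:** The leftover strips and the blocks that meet the boundary of $Y$ have area $O(\rho)\le\varepsilon_0/2$. So $\mathcal G$ has density at least $\varepsilon_0/2$ in some block $B\subseteq Y$. Choose an axis along which the component of $p$ is at least $c$ in absolute value.

Cut the rows of $B$ in that direction into runs of $b=\lfloor c_0n/K\rfloor$ pixels, where $c_0\le1$ depends only on $\kappa$ and satisfies $c_0|p|\le1$. For large $n$ the leftover pixels make up at most a fraction $\varepsilon_0/4$ of $B$. So there are at least $|B|/(2b)$ runs, and they contain on average at least $\varepsilon_0b/4$ pixels of $\mathcal G$.

Put $d=\varepsilon_0b/32$, which is at least 1 by the choice of $A$. A run with $k$ pixels of $\mathcal G$ contains at least $k^2/2-2kd$ pairs of them that are $d$ or more pixels apart. By convexity, the average over runs is at least $\varepsilon_0^2b^2/64$.

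Fewer than $b$ distances occur, so one of them accounts for at least $\nu|B|$ pairs. Let $h$ be the corresponding shift. This proves part 1. It also gives $c\varepsilon_0\le|Kp\cdot h|\le1$, and hence $\beta\ge c\varepsilon_0$.

For part 2, fix $t$ and consider the $\Lambda$ points $t+2\pi k/\Lambda$, on which $P_1$ is constant. The inequality confines $\cos(t+t_0+2\pi k/\Lambda)$ to an interval of length $30\tau/(g\beta)$. The angle must then lie in one of two arcs of length $C\sqrt{\tau/\varepsilon_0}$. So at most a fraction $C(\sqrt{\tau/\varepsilon_0}+1/\Lambda)\le\nu/2$ of the points qualify. Now average over $t$. □

### B.3 Uneven phases give a correlation

Put $\eta_1=\nu\rho^2\tau/120$. For $\zeta\in(0,1)$, let $\chi$ be the $\mathbb Z^2$-periodic indicator of the central square of side $\zeta$ in $[0,1]^2$.

**Lemma 6** *There are $M,\zeta,\eta$, with $M,1/\zeta,1/\eta$ polynomial, such that the following holds. Let $\Psi(t,t')\in[0,1]$ be $2\pi$-periodic and $(6\Lambda/\tau)$-Lipschitz in each variable, with mean $\bar\Psi$. Let $\mathcal S$ be a set of pixels inside $Q\cap Q'$ with*

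$$\sum_{x\in\mathcal S}\bigl(\Psi(K\varphi(x),K\varphi'(x))-\bar\Psi\bigr)\ge\eta_1n^2 .$$

*Then some integers $(m,m')\ne(0,0)$ with $|m|,|m'|\le M$ satisfy*

$$\Bigl|\int_{\bigcup\mathcal S}\chi(nx)\,e^{iK(m\varphi+m'\varphi')}\,dx\Bigr|\ge\eta .$$

*If $\Psi$ does not depend on $t'$, we can take $m'=0$.*

**Proof:** The Fejér mean of $\Psi$ of order $M$ differs from $\Psi$ by $O((\Lambda/\tau)\log M/M)$. Choose $M$ to make this at most $\eta_1/2$. The Fejér mean has constant term $\bar\Psi$, and its coefficients have modulus at most 1. So one of its nonconstant characters satisfies

$$\Bigl|\sum_{x\in\mathcal S}e^{iK(m\varphi+m'\varphi')(x)}\Bigr|\ge\eta_2n^2,\qquad \eta_2=\frac{\eta_1}{2(2M+1)^2}.$$

Since $K\le n$, the exponent varies by at most $CM\zeta$ over each central square. With $\zeta=c\eta_2/M$, the integral has modulus at least $\zeta^2\eta_2/2$. □

Below, $\Omega$ denotes the function that is 1 on $[-14\tau,14\tau]$, is 0 outside $[-15\tau,15\tau]$, and is linear in between. Note that $|B|\ge\rho^2n^2/4$.

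### B.4 Proof of part (a)

Suppose that $\theta\ne\theta'$ explain a common set of at least $2\varepsilon_0n^2$ pixels to within $3\delta_n$, with gains $g$ and $g'$. Discard the pixels that are irregular for either hypothesis. Apply Lemma 5 to $\theta$, with $Y=X\cap Q\cap Q'$. Let $P$ and $\hat P$ be the functions of Lemma 4 for $\theta$ and $\theta'$, with the resulting $B$ and $h$.

Taking differences removes both biases. For $x\in\mathcal H$ we obtain

$$|gP(K\varphi(x))-g'\hat P(K\varphi'(x))|\le14\tau .$$

The function $\Psi(t,t')=\Omega(gP(t)-g'\hat P(t'))$ therefore equals 1 at the phases of $\mathcal H$. By Lemma 5(2), its mean is at most $\nu/2$. So Lemma 6 applies with $\mathcal S=B$.

Now replace $\chi$ by a Fejér mean of polynomial order $M_1$ that is within $\eta/2$ of it in $L^1$. As $B$ is a union of whole pixels, the integral changes by at most $\eta/2$. Hence some $v\in\mathbb Z^2$ satisfies

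$$\Bigl|\int_Be^{iK\psi}\Bigr|\ge\frac{\eta}{2(2M_1+1)^2},\qquad \psi=m\varphi+m'\varphi'+\frac{2\pi n}{K}\,v\cdot x .$$

The linear term accounts for aliasing by the pixel grid. Its coefficient is zero or has norm at least 1, so Lemma 2 applies with $r=1$. It shows that $K|\theta-\theta'|$ is polynomial. Since $n<A\Lambda K$, we get $|\theta-\theta'|\le C_0/n$ for a polynomial $C_0$. □

### B.5 Proof of part (b)

*Step 1 finds every true match.* Let $\theta\in\Theta$ explain at least $\varepsilon n^2$ pixels to within $\delta_n$, with gain $g$. Discard the irregular pixels, and apply Lemmas 5 and 4 with $Y=Q$. For $x\in\mathcal H$,

$$\bigl|(I(x+h)-I(x))/a-gP(K\varphi(x))\bigr|\le3\tau .$$

In particular, every $x\in\mathcal H$ belongs to one of the disjoint sets $\mathcal S_J=\mathcal S(B,h,J)$. Hence

$$\sum_J\bigl(|\mathcal S_J\cap\mathcal H|-\tfrac\nu2|\mathcal S_J|\bigr)\ge\tfrac\nu2|B| .$$

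There are at most $15/\tau$ bins, so some term is at least $\eta_1n^2$. Take a point $z$ of that bin, and put $\Psi(t)=\Omega(gP(t)-z)$.

This function is nonnegative, equals 1 at the phases of $\mathcal S_J\cap\mathcal H$, and has mean at most $\nu/2$. Lemma 6 therefore applies to $\mathcal S_J$, with $\theta'=\theta$. Since the corresponding $f$ is real, we may conjugate, and

$$\Bigl|\int_Qf\,e^{-imK\varphi}\Bigr|\ge\eta\qquad\text{for some }1\le m\le M .$$

The number of searches is polynomial and does not depend on $\eta$. Decrease $\eta$ until their total failure probability is at most $0.005$ and $\eta/K\le c\tau/(\Lambda n)$. If no search fails, Theorem 1 gives every such $\theta$ a candidate $\theta'$ within $c\tau/(\Lambda n)$.

*Step 2 keeps true matches and removes unsupported ones.* The sum $\sum_{l\le l_0+1}w_l$ is $(Ca\Lambda n)$-Lipschitz. Take the quadrature grid to have spacing at most $c\tau/(\Lambda n)$. With (5), this gives $|\tilde I_\theta-I_\theta|\le\delta_n/2$ for every hypothesis.

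For $\theta$ and $\theta'$ as above, we also have $|\tilde I_\theta-\tilde I_{\theta'}|\le\delta_n/2$ on pixels inside both quadrilaterals. Only $O(n)$ pixels lie inside $Q$ but not inside $Q'$. So $|I-g\tilde I_{\theta'}-o|\le2\delta_n$ holds on at least $7\varepsilon n^2/8$ pixels inside $Q'$.

For a fixed candidate, the sets being tested are cut out by strips in the plane of pairs $(\tilde I,I)$, so they have bounded VC dimension. For a class of VC dimension $d$, a sample of size $O((d+\log(1/\xi))/\varepsilon^2)$, up to logarithmic factors, estimates all densities to within $\varepsilon/8$ with probability $1-\xi$ [21]. A polynomial sample thus works for all candidates, with probability at least $0.995$.

On that event, $\theta'$ is kept. Moreover, every kept candidate explains at least $\varepsilon n^2/2$ pixels to within $3\delta_n$. The best gain and bias for the sample are found by trying the vertices of the arrangement of constraint lines in the $(g,o)$ plane.

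*Step 3 leaves a short list.* By maximality, $\theta$ is within $(C_0+1)/n$ of an output. By Section B.4, the sets explained by two outputs share fewer than $\varepsilon^2n^2/16$ pixels.

Suppose there were $p=\lfloor4/\varepsilon\rfloor+1$ outputs, so that $4<p\varepsilon\le5$. Their sets would cover a fraction of the frame of at least

$$p\varepsilon/2-p^2\varepsilon^2/32>2-25/32>1,$$

which is impossible.

*Cost.* Each evaluation of $f$ reads at most two pixels, and each value of $\tilde I$ takes a polynomial times $\log n$ operations. There are polynomially many searches, each with frequency at most $Mn$. The stated bounds now follow from Theorem 1. □

## Appendix C: Proof of Theorem 3

**Part (a).** Let $G$ be the pattern scaled to $[0,\frac12]^2$ and extended by zero, so that $\|G\|_2^2\le1/4$. Let $G_n(x)$ be its mean over the square of side $1/n$ centered at $x$. For $n=2^j$, let $e_j$ be the $L^2$ distance between $G_n$ and its horizontal translate by $1/n$.

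By Plancherel's theorem, with $y_j=\pi|\xi_1|2^{-j}$,

$$e_j^2\le\int|\hat G(\xi)|^2\,\frac{4\sin^4y_j}{y_j^2}\,d\xi\le4\int|\hat G(\xi)|^2\min(y_j^2,y_j^{-2})\,d\xi .$$

The minima sum over $j$ to at most $8/3$. Hence $\sum_je_j^2\le8/3$.

Fix $j\in\mathcal J$. For $t\in[0,1/n]^2$, consider the array $I(x)=G_n(x-t)$ on the whole lattice of pixel centers. Its squared distance from its one-pixel translate, divided by $n^2$, has average $e_j^2$ over $t$. Choose $t$ for which it is at most $e_j^2$, and use this array as the picture.

Consider the $M+1$ frontal views obtained by moving the landmark from $t$ to the right by $0,3D,\ldots,3MD$ pixels. All fit in the frame, and each contains at least $0.24n^2$ pixels. Their ideal values are translates of $I$, at normalized distance at most $3MDe_j$ from $I$.

If $\sigma_j\ge30MDe_j$, Chebyshev's inequality shows that each view differs from $I$ by more than $\sigma_j$ on at most $0.01n^2$ pixels. Each then explains 95% of its pixels. No ball of radius $D/n$ contains two of these views, which contradicts the hypothesis. So $\sigma_j<30MDe_j$, and

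$$\sum_{j\in\mathcal J}\sigma_j^2\le900M^2D^2\cdot\tfrac83=2400M^2D^2 .$$

**Part (b).** There are at least $(n/6D)^2$ frontal views that are pairwise at least $3D/n$ apart. For each, form a picture by rounding its ideal values to the nearest multiple of $\sigma$ and setting the other pixels to zero. These pictures use at most $4/\sigma$ different values.

By averaging, some fixed choice of the algorithm's randomness succeeds on at least half of the pictures. With that choice there are at most $(4/\sigma)^N$ different executions, and each succeeds for at most $M$ of the views. Hence $M(4/\sigma)^N\ge n^2/(72D^2)$. □

## References

[1] A. Akavia, S. Goldwasser, and S. Safra. Proving hard-core predicates using list decoding. In *Proceedings of FOCS*, 2003.

[2] A. Andoni, H. Hassanieh, P. Indyk, and D. Katabi. Shift finding in sub-linear time. In *Proceedings of SODA*, 2013.

[3] R. Berkowitz and S. Kopparty. Robust positioning patterns. In *Proceedings of SODA*, 2016.

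[4] P. R. Brady and T. Creighton. Searching for periodic sources with LIGO. II. Hierarchical searches. *Physical Review D*, 61, 2000.

[5] A. J. Briggs, D. Scharstein, and S. D. Abbott. Reliable mobile robot navigation from unreliable visual cues. In *Workshop on the Algorithmic Foundations of Robotics*, 2000.

[6] Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 7, 1973.

[7] E. J. Candès, P. R. Charlton, and H. Helgason. Detecting highly oscillatory signals by chirplet path pursuit. arXiv:gr-qc/0604017, 2006.

[8] Y. M. Chee, D. T. Dao, H. M. Kiah, S. Ling, and H. Wei. Robust positioning patterns with low redundancy. arXiv:1912.13301.

[9] S. Garrido-Jurado, R. Muñoz-Salinas, F. J. Madrid-Cuevas, and M. J. Marín-Jiménez. Automatic generation and detection of highly reliable fiducial markers under occlusion. *Pattern Recognition*, 47(6):2280–2292, 2014.

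[10] O. Goldreich and L. A. Levin. A hard-core predicate for all one-way functions. In *Proceedings of STOC*, 1989.

[11] S. Korman, M. Milam, and S. Soatto. OATM: Occlusion aware template matching by consensus set maximization. In *Proceedings of CVPR*, 2018.

[12] S. Korman, D. Reichman, G. Tsur, and S. Avidan. FAsT-Match: Fast affine template matching. In *Proceedings of CVPR*, 2013.

[13] E. Kushilevitz and Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM Journal on Computing*, 22(6), 1993.

[14] R. Muñoz-Salinas, F. J. Romero-Ramirez, and S. Garrido-Jurado. Recursive ArUco markers: A scalable fiducial marker design for unmanned aerial vehicle landing pads. arXiv:2607.13830, 2026.

[15] E. Olson. AprilTag: A robust and flexible visual fiducial system. In *Proceedings of ICRA*, 2011.

[16] J. Pritts, T. Sittart, H. Sauer, S. Janßen, F. Seegräber, D. Nakath, and K. Köser. BlobBoards: Robust markers for accurate pose. arXiv:2608.28830, 2026.

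[17] F. J. Romero-Ramirez, R. Muñoz-Salinas, and R. Medina-Carnicer. Fractal markers: A new approach for long-range marker pose estimation under occlusion. *IEEE Access*, 7:169908–169919, 2019.

[18] R. Salem and A. Zygmund. On a theorem of Banach. *Proceedings of the National Academy of Sciences*, 33, 1947.

[19] J. Sattar, E. Bourque, P. Giguère, and G. Dudek. Fourier tags: Smoothly degradable fiducial markers for use in human-robot interaction. In *Canadian Conference on Computer and Robot Vision*, 2007.

[20] E. M. Stein. *Harmonic Analysis*, Chapter VIII. Princeton University Press, 1993.

[21] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16(2), 1971.

[22] A. Zygmund. *Trigonometric Series*. Cambridge University Press, second edition, 1959.
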